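# Lower Bounds for Farsighted Collusion in the Stable Marriage Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Digulescu gave an $O(n^2)$ algorithm for the farsightedly stable matching of $n$ boys and $n$ girls with complete strict preferences. This matching is also the outcome of Kesten's efficiency-adjusted deferred acceptance under full consent. We prove three limits on improving the algorithm.

1. If one party holds the boys' lists and another the girls' lists, then computing the matching without error, or merely certifying it, takes $(1-o(1))\,n^2\log_2 n$ bits in the worst case. This matches, leading constant included, the cost of sending all the lists of one side.
2. If the girls' lists are public, the boys need $\Theta(n^2)$ bits, even with bounded-error randomization or certificates.
3. Deciding whether a given boy gains from the collusion is P-complete. This holds even when the stable matching is unique and nobody makes or receives more than three Gale-Shapley proposals.

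The first two bounds hold even for deciding whether the matching equals Huang's top-trading-cycles matching, when that matching and the Gale-Shapley matching are both known in advance.

## I. Introduction

The algorithm of Gale and Shapley [1] matches $n$ boys with $n$ girls so that every boy gets his best stable partner. Some boys can do better if others withhold proposals that bring them nothing. Digulescu [2] studied this collusion and called its outcome the *farsightedly stable matching*. To obtain it, one runs Gale-Shapley, sets aside the couple formed by the last proposal, and repeats. He reduced the $n$ runs to $O(n^2)$ total time. He also showed that the result can differ from Huang's [3], which applies top trading cycles to the Gale-Shapley matching.

Since the running times agree, the collusion outcome might seem no harder than the Gale-Shapley matching. In this paper we show that it needs longer certificates, and that it is computationally harder unless two complexity classes coincide.

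### A. Prior work

The matching of [2] is known under several names. It is the boy-optimal member of the von Neumann-Morgenstern stable set of Wako [4], and the outcome of Kesten's mechanism [5] when everyone consents. Its descriptions by repeated removal are due to Bando [6] and to Tang and Yu [7].

Faenza and Zhang [8] explain these connections and give a linear-time algorithm that also handles capacities and partial consent. They use Latin-square instances to show that Wako's set can be exponentially large when the stable matching is unique. Our first two constructions also start from Latin squares.

For ordinary stable matchings, Segal [9] proved an $\Omega(n^2)$ communication bound. Gonczarowski, Nisan, Ostrovsky and Rosenbaum [10] extended it to randomized protocols by embedding set disjointness, an approach we follow in Section V. They ask whether $n^2\log n$ bits are needed, and observe that certificates of $O(n^2)$ bits exist. The $\Omega(n^2\log n)$ bounds of Chou and Lu [11] concern restricted queries or non-interactive protocols. When the girls' lists are public, Gonczarowski and Thomas [12] give certificates of $\tilde O(n)$ bits for both Gale-Shapley and top trading cycles.

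Deciding whether a pair belongs to the Gale-Shapley matching is complete for the comparator circuit class CC, which is conjectured to be smaller than P [13], [14]. Zheng and Garg [15] proved that top trading cycles is CC-hard. We know of no earlier communication or parallel lower bound stated for the farsightedly stable matching.

### B. Overview of this paper

The table compares worst-case certificate lengths. The last column is new, and deterministic protocols attain both of its entries.

| Girls' lists | Gale-Shapley or Huang | Farsightedly stable |
|---|---|---|
| held by a second party | $O(n^2)$ | $(1-o(1))\,n^2\log_2 n$ (Theorem 1) |
| public | $\tilde O(n)$ | $\Theta(n^2)$ (Theorem 2) |

Both lower bounds come from one construction, given in Section III. It makes a single farsightedly stable matching test the stability of many other matchings. Sections IV and V apply it to the two rows of the table.

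Section VI proves P-completeness. It also shows that, once the Gale-Shapley matching is given, the problem becomes easy if "three proposals" is replaced by "two" on either side.

### C. Motivation

The collusion is simple to carry out once every boy knows his partner. Our bounds measure what the boys must exchange to learn those partners, or to check the word of a coordinator. In school choice, priorities are often public and Kesten's mechanism is a prominent alternative to Gale-Shapley. Theorem 2 shows that adopting it raises the worst-case length of a public proof of correctness from nearly linear to quadratic.

## II. Preliminaries

An *instance* $I$ of size $n$ has $n$ boys and $n$ girls, each with a strict ranking of the whole other side. All matchings are perfect, and $M(x)$ is the partner of $x$ in $M$. Logarithms have base 2.

### A. Assumptions

We treat the collusion outcome as a function of the lists, so the behavioral assumptions of [2] are not needed. We use two models of communication.

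* In the *split model*, Alice knows all the boys' lists and Bob knows all the girls' lists.
* In the *public model*, everyone knows the girls' lists, each boy knows his own list, and the boys write on a common blackboard.

A protocol ends with all parties knowing the answer. A *zero-error* protocol may use shared coins but is always correct. Its cost is the expected number of bits on the worst input. Deterministic protocols are a special case. A *bounded-error* protocol is correct with probability at least $2/3$ on each input.

A *certificate scheme* for a statement shows all parties a string of a fixed length, which is its cost. Each party accepts or rejects using only what that party knows. Some string must be accepted by all of them exactly when the statement is true.

We use the standard fooling set bound [16]. Suppose a two-party problem has yes-inputs $(x^1,y^1),\dots,(x^R,y^R)$ such that, for all $i\ne j$, at least one of $(x^i,y^j)$ and $(x^j,y^i)$ is a no-input. Then no two of these yes-inputs share an accepted certificate, or a transcript under the same coins. Transcripts are prefix-free, so certificate schemes and zero-error protocols both cost at least $\log R$.

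### B. Conventions

**Definition 1.** Under a matching $M$, a boy $b$ is a *suitor* of a girl $g$ if he prefers $g$ to $M(b)$. A girl with no suitor is *quiet*. The matching is *stable* if every girl prefers her partner to all her suitors.

We write $GS(I)$ for the Gale-Shapley matching. It is the best stable matching for every boy and the worst for every girl [17]. Under it, a girl's suitors are the boys she rejected. The girl who receives the last proposal rejects nobody, so there is always a quiet girl under $GS(I)$.

**Definition 2.** The *farsightedly stable matching* $F(I)$ is obtained as follows. Choose a quiet girl under $GS(I)$, output her with her partner, remove both, and repeat on the remaining instance.

Algorithm 1 of [2] is one way of making these choices.

**Definition 3.** *Huang's matching* $H(I)$ is obtained by top trading cycles, with each boy initially owning his partner in $GS(I)$. Each remaining boy points to the owner of his favorite remaining girl. The boys on a cycle leave with the girls they want, and this repeats.

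The next two lemmas collect standard tools, essentially found in [2], [7], [8] and [17]. We include their proofs. Call a couple $(b,g)$ of a stable matching *removable* if $g$ is quiet or $g$ is the first choice of $b$.

**Lemma 1.**

(i) $F(I)$ does not depend on the choices made.

(ii) Every boy likes $F(I)$ at least as much as any stable matching.

(iii) If a couple $c$ is removable in some stable matching, then $c\in GS(I)$ and $F(I)=F(I-c)\cup\{c\}$.

*Proof.* Deleting a couple from a stable matching leaves a stable matching of the smaller instance. So a remaining boy's Gale-Shapley partner never gets worse from one round to the next. This gives (ii) for every run.

Let $c=(b,g)$ be removable in a stable matching $M$. No boy is worse off in $GS(I)$ than in $M$. If $g$ is the first choice of $b$, he therefore keeps her. If $g$ is quiet, no other boy can have her in $GS(I)$, and she stays quiet. In both cases $c$ is a removable couple of $GS(I)$.

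We prove (i) and (iii) together by induction on the size. Consider any run, and let $c'$ be its first couple. If $c'\ne c$, each of the two couples stays removable when the other is deleted from $GS(I)$. By induction, the run outputs
$$F(I-c')\cup\{c'\}=F(I-c-c')\cup\{c,c'\}=F(I-c)\cup\{c\}.$$
If $c'=c$, it outputs the last expression directly. So all runs agree. ∎

Given a stable matching, draw an *arrow* from every girl who has a suitor to the partner of her favorite suitor. To *rotate* a cycle of arrows is to give each girl on it to her favorite suitor.

**Lemma 2.** Let $M$ be stable. Rotating a cycle gives a stable matching in which the boys who move are strictly better off. Moreover, $M=GS(I)$ if and only if there is no cycle.

*Proof.* The boys who move improve, so nobody becomes a new suitor. Each girl on the cycle gets the best of her former suitors, and the other girls keep their partners. Hence the result is stable. In particular, $GS(I)$ has no cycle.

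Now suppose $N=GS(I)\ne M$, and let $A$ be the set of girls whose partners differ in $M$ and $N$. Each $g\in A$ has the suitor $N(g)$ under $M$. Let $b$ be her favorite suitor under $M$. If $N(b)=M(b)$, then $b\ne N(g)$ and $(b,g)$ blocks $N$, which is impossible. So $M(b)\in A$. Every girl of $A$ thus has an arrow into $A$, which gives a cycle. ∎

We may *pad* an instance with new couples whose members rank each other first and whom all original participants rank last. These couples belong to $GS$, $H$ and $F$, and they do not change the rest of those matchings.

## III. ONE COLLUSION OUTCOME CAN TEST MANY STABLE MATCHINGS

Let $J$ be an instance, whose members we call *ordinary*, and let $K\ge1$. Give each ordinary pair two *levels* $\alpha(b,g),\beta(b,g)\in\{0,\dots,K\}$. We require that $\alpha$ weakly increases down every boy's list and that $\beta$ weakly decreases down every girl's list.

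Form an instance $I$ by adding boys $h_1,\dots,h_K$ and girls $z_1,\dots,z_K$. In the table, $A_k$ is the part of the given boy's list with $\alpha=k$, and $B_k$ is the part of the given girl's list with $\beta=k$.

| Person | Preferences, most preferred first |
|---|---|
| ordinary boy | $A_0,\ A_1,\ z_1,\ A_2,\ z_2,\ \dots,\ A_K,\ z_K$ |
| ordinary girl | $B_K,\ h_K,\ B_{K-1},\ h_{K-1},\ \dots,\ B_1,\ h_1,\ B_0$ |
| $h_k$ | all ordinary girls in a fixed order, then $z_1,\dots,z_K$ |
| $z_k$ | $h_k$, then the other boys in a fixed order |

Thus an ordinary boy $b$ prefers $g$ to $z_k$ exactly when $\alpha(b,g)\le k$. An ordinary girl $g$ prefers $b$ to $h_k$ exactly when $\beta(b,g)\ge k$.

Let $Z_k=\{(h_j,z_j):j\le k\}$ and $Z=Z_K$. Let $I_k$ be $I$ without the added people of index above $k$, so that $I_0=J$ and $I_K=I$.

**Definition 4.** A matching of $J$ is *$k$-good* if it is stable in $J$ and each of its pairs satisfies $\alpha\le k\le\beta$.

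**Lemma 3.** We have $Z\subseteq F(I)$ if and only if $J$ has a $k$-good matching for every $k=1,\dots,K$. In that case $F(I)=F(J)\cup Z$.

*Proof.* Let $M$ be $k$-good. Then $M\cup Z_k$ is stable in $I_k$, because:

* no ordinary pair blocks it;
* each ordinary girl prefers her partner to $h_1,\dots,h_k$;
* each $z_j$ has her first choice.

The girl $z_k$ is quiet, since the ordinary boys prefer their partners to her and each $h_j$ with $j<k$ prefers $z_j$. Lemma 1(iii) gives
$$F(I_k)=F(I_{k-1})\cup\{(h_k,z_k)\}.\tag{1}$$
If good matchings exist for all $k$, then (1) yields $F(I)=F(J)\cup Z$.

Conversely, suppose $Z_k\subseteq F(I_k)$, and let $N=GS(I_k)$. By Lemma 1(ii), $h_j$ likes $z_j$ at least as much as $N(h_j)$. He cannot strictly prefer her, since she ranks him first and $N$ is stable. So $N=M\cup Z_k$ for a stable matching $M$ of $J$.

Under $N$, the boy $h_k$ is a suitor of every girl of $I_k$ except $z_k$. Stability therefore forces $\beta\ge k$ on $M$. Some girl is quiet under $N$, and it can only be $z_k$. This forces $\alpha\le k$ on $M$.

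Hence $M$ is $k$-good. Now (1) applies and gives $Z_{k-1}\subseteq F(I_{k-1})$. Descending from $k=K$ completes the proof. ∎

**Lemma 4.** Suppose the boys of $J$ have distinct first choices, which form a matching $M_0$ with $\alpha=0$ on all its pairs. Suppose also that $J$ has exactly one $K$-good matching $M_K$. Then
$$GS(I)=M_K\cup Z,\qquad H(I)=M_0\cup Z.$$
Moreover, $F(I)=H(I)$ if and only if $J$ has a $k$-good matching for every $k=1,\dots,K$.

*Proof.* As above, $M_K\cup Z$ is stable with $z_K$ quiet, so $(h_K,z_K)\in GS(I)$. Every ordinary girl then has $h_K$ as a suitor, so her partner in $GS(I)$ is an ordinary boy with $\beta=K$. These couples form a $K$-good matching, which must be $M_K$. Each $h_j$ gets an added girl whom he likes at least as much as $z_j$. By induction on $j$, he gets $z_j$.

In top trading cycles, the ordinary boys initially point to one another along a permutation, and so they leave with $M_0$. Then $h_1,h_2,\dots$ keep their own partners in turn.

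Finally, $M_0$ is stable in $J$ and gives every boy his first choice, so $F(J)=M_0$. Lemma 3 gives the last claim. ∎

## IV. SENDING ALL THE LISTS IS ASYMPTOTICALLY OPTIMAL WITHOUT ERROR

A pair either blocks a given matching or does not, so it contributes one bit to a test of stability. When $K$ matchings are tested, we can make a pair contribute almost $\log K$ bits.

**Theorem 1.** For every sufficiently large $n$ there are matchings $S,T$ and a family of instances of size $n$, all with $GS(I)=S$ and $H(I)=T$, such that the following holds in the split model. On this family, every zero-error protocol deciding whether $F(I)=T$, and every certificate scheme for $F(I)=T$, costs at least
$$n^2\log n-n^2\log\log n-O(n^2).$$
Conversely, a deterministic protocol computes $F$ on all instances of size $n$ with at most $n^2\log n$ bits.

*Proof.* For the upper bound, Bob sends his lists and Alice replies with the matching. This takes $(n+1)\lceil\log n!\rceil\le n^2\log n$ bits for large $n$.

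*Construction.* Fix $L,t\ge2$, and put $K=2L$ and $m=K+1$. The instance $J$ has $t$ numbered blocks. Each block has $m$ boys and $m$ girls, both indexed by $\mathbb Z_m$.

A pair within one block is *inner*. The inner pair of boy $i$ and girl $j$ has levels
$$\alpha=\beta=(j-i)\bmod m.$$
The inner pairs of level $k$, over all blocks, form a matching $M_k$.

Every other pair $e$ is *outer* and has a *window*
$$W_e=\begin{cases}\{0,\dots,L-1\}&\text{if the boy's block precedes the girl's},\\ \{L,\dots,2L-1\}&\text{otherwise.}\end{cases}$$
For each outer pair, Alice holds a number $x_e\in W_e$ and Bob holds a number $y_e\in W_e$. Set
$$\alpha(e)=x_e+1,\qquad\beta(e)=y_e.$$

Boys sort their lists by increasing $\alpha$, and girls by decreasing $\beta$. Within a level, the inner partner comes last and the others come in a fixed order. Build $I$ as in Section III. The boys' lists depend only on $x$, and the girls' lists only on $y$.

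*Good matchings.* Call an outer pair *$k$-active* if $x_e<k\le y_e$. By the order within levels, an outer pair blocks $M_k$ exactly when it is $k$-active. No inner pair blocks $M_k$, since its level would have to be both below and above $k$.

A $k$-good matching can use only pairs of $M_k$ and $k$-active pairs. If $e$ is $k$-active, then $k\in W_e$. The two windows are disjoint, so the girl's block number minus the boy's has the same sign on all $k$-active pairs. These differences sum to zero over a perfect matching. A $k$-good matching therefore contains no outer pair.

So $M_k$ is the only candidate, and it is $k$-good exactly when no pair is $k$-active.

No pair is $K$-active, and $M_0$ consists of the boys' first choices. Lemma 4 therefore applies, with $S=M_K\cup Z$ and $T=M_0\cup Z$. A pair $e$ is $k$-active for some $k\in\{1,\dots,K\}$ exactly when $x_e<y_e$. Hence
$$F(I)=T\iff x_e\ge y_e\text{ for every outer pair }e.\tag{2}$$

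*Counting.* There are $P=t(t-1)m^2$ outer pairs. All $L^P$ inputs $(x,x)$ satisfy (2). If both $(x,x')$ and $(x',x)$ satisfy (2), then $x=x'$. These inputs form a fooling set, so the cost is at least $P\log L$.

Choose $L=\lfloor n/\log n\rfloor$ and $t=\lfloor n/m\rfloor-1$. The size of $I$ is $tm+K<n$, and we pad it to $n$. We have
$$P\ge(n-2m)(n-3m)=n^2-O(n^2/\log n)$$
and $\log L\ge\log n-\log\log n-1$. Multiplying gives the stated bound. ∎

In contrast, $GS(I)$ and $H(I)$ always have certificates of $O(n^2)$ bits in this model. The certificate lists $GS(I)$ and its suitor relation. Alice checks the relation. Bob checks stability and the absence of a cycle of arrows, which suffices by Lemma 2. Alice can then compute $H(I)$ alone and compare it with the claimed matching.

## V. WITH PUBLIC LISTS FOR THE GIRLS, THE BOYS STILL NEED QUADRATICALLY MANY BITS

**Theorem 2.** For every sufficiently large $n$ there are matchings $S,T$ and a family of instances of size $n$, all with the same girls' lists and with $GS(I)=S$ and $H(I)=T$, such that on this family, in the public model:

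(i) every certificate scheme for $F(I)=T$ costs at least $n^2/9-O(n)$;

(ii) every bounded-error protocol deciding whether $F(I)=T$ uses $\Omega(n^2)$ bits.

Conversely, in the public model a deterministic protocol computes $F$ on all instances of size $n$ with at most $4n^2$ bits.

*Proof of the lower bounds.* Let $m=\lfloor(n+1)/3\rfloor$ and $K=m-1$. Take bits $x_{ik},y_{ik}$ for $i\in\mathbb Z_m$ and $1\le k\le K-1$. Put $x_{ik}=y_{ik}=0$ for $k\in\{0,K\}$.

The instance $J$ has boys $a_i,b_i$ and girls $p_j,q_j$, for $i,j\in\mathbb Z_m$. A boy of index $i$ and a girl of index $j$ have *offset* $(j-i)\bmod m$. Boys sort by increasing offset, and girls by decreasing offset. Within offset $k$:

* girls put $a_i$ before $b_i$;
* $b_i$ puts $p_{i+k}$ before $q_{i+k}$;
* $a_i$ puts $p_{i+k}$ first if $x_{ik}=1$, and $q_{i+k}$ first otherwise.

Both levels of a pair equal its offset, except that
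$$\alpha(b_i,q_{i+k})=k+y_{ik}.$$
The levels are monotone along the lists, as required. Build $I$, which has size $3m-1$, and pad it to $n$. The lists of the $a_i$ depend only on $x$, those of the $b_i$ depend only on $y$, and all other lists are fixed.

Since $\alpha\ge\beta$ everywhere, a $k$-good matching uses only pairs of offset $k$. It therefore matches $\{a_i,b_i\}$ with $\{p_{i+k},q_{i+k}\}$. Both girls prefer $a_i$, so stability forces him to get the one he prefers. This leaves a single candidate $M_k$.

The matching $M_k$ is stable. A pair of smaller offset is refused by the girl, and a pair of larger offset by the boy. At offset $k$, the boy $a_i$ does not want the other girl, and his partner does not want $b_i$.

In $M_k$, the boy $b_i$ gets $q_{i+k}$ exactly when $x_{ik}=1$. So $M_k$ is $k$-good exactly when there is no $i$ with $x_{ik}=y_{ik}=1$. In particular, $M_K$ is $K$-good.

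The matchings $M_0$ and $M_K$ do not depend on the input, and $M_0$ consists of the boys' first choices. Lemma 4, with $S=M_K\cup Z$ and $T=M_0\cup Z$, gives
$$F(I)=T\iff\text{there is no }(i,k)\text{ with }x_{ik}=y_{ik}=1.$$

This is set disjointness on $m(m-2)=n^2/9-O(n)$ bits. Two parties holding $x$ and $y$ can simulate all the boys. The inputs in which $y$ is the complement of $x$ form a fooling set, which proves (i). Disjointness on $N$ bits has bounded-error complexity $\Omega(N)$ [18], [19], which proves (ii). ∎

For the upper bound we count the questions asked in a depth-first walk of the kind used in [2] and [8].

**Algorithm 1.** Find a stable matching $M$ by girl-proposing Gale-Shapley. Place a cursor at the top of each girl's list, and start with an empty stack. Repeat the following while girls remain.

1. If the stack is empty, push any remaining girl. Let $g$ be the top girl.
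2. If her cursor has passed the end of her list, output and remove her couple, pop her, and go to Step 1.
3. Let $b$ be the boy at her cursor. If he has been removed, or answers that he is not her suitor, advance the cursor and go to Step 1.
4. If $M(b)$ is not on the stack, push her. Otherwise rotate the cycle formed by the stack from $M(b)$ up to $g$, and pop all its girls.

*Correctness:* Boys only improve, so a boy passed by a cursor never becomes a suitor of that girl. Hence $g$ is quiet in Step 2, and $b$ is her favorite suitor in Step 4.

Each girl below the top of the stack has an arrow to the next one. This arrow persists while the next girl stays on the stack, since her partner neither moves nor is removed during that time. So Step 4 rotates a cycle of arrows. By Lemma 2 the matching stays stable, and by Lemma 1(iii) the output is $F(I)$.

*Complexity Analysis:* Each question asks one boy to compare two girls and costs one bit. The initial run asks at most $n^2$ questions. In the walk there are at most $n^2$ negative answers, since each advances a cursor.

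Each pop removes the popped girl's partner or strictly improves him. So there are at most $n^2$ pops, and hence at most $n^2$ pushes and $n^2$ rotations. Each positive answer causes a push or a rotation. The total is at most $4n^2$, which completes the proof of Theorem 2. ∎

**Corollary 1.** When all lists are unknown, the worst-case expected number of pairwise preference comparisons needed to compute $F$ with zero error is $(1+o(1))\,n^2\log n$. Also, a zero-error algorithm must read $\Omega(n^2)$ words of $O(\log n)$ bits in worst-case expectation, even after arbitrary separate preprocessing of the two sides' lists.

*Proof.* In the split model, a comparison is simulated with one bit and a read with $O(\log n)$ bits. Theorem 1 gives both lower bounds. For the upper bound, sort each girl's list with at most $n\lceil\log n\rceil$ comparisons and run Algorithm 1. ∎

## VI. DECIDING WHO GAINS FROM THE COLLUSION IS P-COMPLETE

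Say that a boy *gains* if his partners in $F(I)$ and $GS(I)$ differ.

**Theorem 3.** Deciding whether a given boy gains is P-complete under logspace reductions. This holds even for instances in which:

* the stable matching is unique and gives every girl her first choice;
* in Gale-Shapley, each boy makes at most three proposals and each girl receives at most three.

*Proof.* Membership in P follows from Definition 2.

For hardness, take a directed graph on vertices $1,\dots,r$ whose arcs go from smaller to larger vertices. A vertex has *value* 1 if none of its in-neighbors has value 1, and value 0 otherwise. Finding the value of a given vertex is the lexicographically first maximal independent set problem, which is P-complete [20]. We may assume that no vertex is isolated, by attaching new pendant vertices numbered last.

*Construction.* A *node* $x$ consists of one boy and one girl, called boy $x$ and girl $x$. Create nodes $c_v,w_v$ for each vertex $v$, and nodes $e_1,e_2,e_3,e_4$ for each arc $e$.

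The *ring* $R_v$ is the following cyclic sequence: the nodes $e_4$ of the arcs entering $v$, then $c_v$, then the nodes $e_1$ of the arcs leaving $v$. Every ring has at least two nodes. Write $x^+$ and $x^-$ for the successor and predecessor of $x$ on its ring.

The lists begin as shown, most preferred first, and continue in a fixed order.

| Node | Boy's list | Girl's list |
|---|---|---|
| $e_1$ | $e_1^+,\ e_2,\ e_1$ | $e_1,\ e_1^-,\ e_3$ |
| $e_2$ | $e_3,\ e_2$ | $e_2,\ e_1$ |
| $e_3$ | $e_1,\ e_4,\ e_3$ | $e_3,\ e_2,\ e_4$ |
| $e_4$ | $e_3,\ e_4^+,\ e_4$ | $e_4,\ e_3,\ e_4^-$ |
| $c_v$ | $c_v^+,\ c_v$ | $c_v,\ w_v,\ c_v^-$ |
| $w_v$ | $c_v,\ w_v$ | $w_v$ |

This instance can be written in logarithmic space.

*The stable matching.* Let $E$ match the boy and girl of each node. Every girl has her first choice, so $E$ is stable. A girl's suitors are exactly the other boys displayed in her list.

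For an arc $e$ leaving $v$, the arrows run
$$e_4\to e_3\to e_2\to e_1\to e_1^-\to\cdots\to c_v\to w_v,$$
and girl $w_v$ is quiet. There is no cycle, so $E=GS(I)$ by Lemma 2. The worst stable matching for the girls thus gives them their first choices, so it is the only stable matching. The bounds on proposals can be read from the table.

*Computing $F$.* By Lemmas 1 and 2, we may start from $E$ and, in any order, rotate cycles and output removable couples. "First choice" always refers to the remaining instance. We first remove all nodes $w_v$, whose girls are quiet.

We then process $v=1,\dots,r$. The invariant is that just before $v$ is processed, exactly the following nodes remain, each matched as in $E$:

* $c_u$ for every $u\ge v$;
* all four nodes of every arc whose tail is at least $v$;
* $e_4$ for every arc $e=(u,u')$ such that $u<v\le u'$ and $u$ has value 0.

This holds for $v=1$. It implies that $e_3$ is absent for every arc $e$ entering $v$. It also implies that $R_v$ is intact exactly when $v$ has value 1.

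*Case 1: $v$ has value 1.* For every $x$ on $R_v$, girl $x^+$ is the first choice of boy $x$, and he is her favorite suitor. Rotate the ring and remove all its couples. Boy $c_v$ gains.

Now take each arc $e$ leaving $v$. Boy $e_1$ is gone, so girl $e_2$ is quiet, and we remove node $e_2$. The only suitor of girl $e_3$ is now boy $e_4$, and the favorite suitor of girl $e_4$ is boy $e_3$. Rotate this cycle. Both boys get their first choices, so we remove both couples.

All four nodes of $e$ are gone, as the invariant requires.

*Case 2: $v$ has value 0.* Let $x_1,\dots,x_s$ be the nodes of the entering arcs in the order of $R_v$, and let $x_{s+1}=c_v$. Some $x_j$ with $j\le s$ is absent.

Remove those of $x_{j-1},\dots,x_1$ that are present, in this order. At each step the ring successor is gone, so the boy holds his first choice.

Then remove those of $x_{j+1},\dots,x_{s+1}$ that are present, in this order. At each step the ring predecessor is gone, so the girl is quiet. In particular, boy $c_v$ does not gain.

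Now take the arcs $e$ leaving $v$ in ring order. When we reach $e$, the node $e_1^-$ is gone. So the arrows contain the cycle $e_1\to e_3\to e_2\to e_1$, which we rotate. Boy $e_3$ gets girl $e_1$ and boy $e_2$ gets girl $e_3$, both first choices. Boy $e_1$ gets girl $e_2$, who is now quiet because he was her only suitor. Remove these three couples.

Only $e_4$ remains of $e$, as the invariant requires.

Thus boy $c_v$ gains exactly when $v$ has value 1. ∎

**Corollary 2.** Unless NC = P, the matching $F(I)$ cannot be computed in polylogarithmic time with polynomially many processors, even when $GS(I)$ is given. Unless CC = P, deciding whether a boy gains has no logspace many-one reduction to deciding whether a pair is in a Gale-Shapley matching.

*Proof.* The first claim follows from Theorem 3. For the second, the Gale-Shapley problem lies in CC, and CC is closed under logspace many-one reductions [14]. ∎

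The number three in Theorem 3 is the threshold on both sides.

**Proposition 1.** Suppose that in Gale-Shapley every boy makes at most two proposals, or every girl receives at most two. Then $F(I)$ can be computed from $I$ and $GS(I)$ in logarithmic space.

*Proof.* On the couples of $GS(I)$, draw an arc from $x$ to $y$ if the boy of $x$ is a suitor of the girl of $y$. Either all out-degrees or all in-degrees are at most one. So the directed cycles are disjoint and can be found in logarithmic space.

By Lemma 1(ii), $F(I)$ arises from $GS(I)$ by trading along some of these cycles. Suppose one cycle is not traded. Consider the first of its couples to be output in Definition 2. The boy of the preceding couple is still present. By Lemma 1(ii), his partner at that moment is no better than his final one, who is his partner in $GS(I)$. He is therefore a suitor of the girl being output, although she is quiet. This contradiction shows that every cycle is traded. ∎

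## VII. Conclusion

In the split model, we determined the zero-error communication and certificate complexity of the farsightedly stable matching up to a factor $1+o(1)$. In the public model, we determined them up to a constant factor, also for bounded error. The $O(n^2)$ time of [2] therefore cannot be improved without error, even by preprocessing each side separately. It cannot be made polylogarithmic with polynomially many processors unless NC = P.

For bounded-error protocols in the split model, our results give only $\Omega(n^2)$ for protocols in which the boys are separate parties, and the upper bound $n^2\log n$. We leave the exact bounded-error complexity with private girls' lists open. We also do not settle the question of [10] for ordinary stable matchings, whose short certificates rule out a fooling set proof of the stronger bound.
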